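# Memory Bounds for Amplitude-Blind Equivariant Learning Algorithms in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

A learning algorithm for blind source separation must manage the scales of its outputs, which the data do not determine. The nonholonomic algorithm of Amari, Chen, and Cichocki is equivariant, and it is amplitude-blind: a change in the source amplitudes does not move a separating matrix. This article determines the cost of having both properties when the mixing matrix changes slowly. We consider smooth, locally stable averaged learning equations with these properties, for $n$ noiseless mixtures of $n$ sources. Any finite number of auxiliary variables is allowed, and those that do not relax to values fixed by the outputs count as memory. With fewer than $n(n-1)/2$ memory variables, the state of every such algorithm diverges along some arbitrarily slow path of nearly orthogonal mixing matrices. For sources of negative kurtosis, $n(n-1)/2$ variables suffice. For the same sources, we also treat motions confined near the rotations through angles at most $\theta<\pi/2$. Divergence can then be avoided without memory if and only if $\sin^2\theta<1/n$, and the least memory is determined within a factor $3/2+o(1)$ as $n\sin^2\theta\to\infty$.

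## 1 Introduction

Blind source separation recovers independent signals from unknown linear mixtures, up to their order and scales. Three properties are desirable in an adaptive algorithm for this task. It should be equivariant, so that its behavior does not depend on the conditioning of the mixture (Cardoso & Laheld, 1996). It should ignore changes in the amplitudes of the sources. Its variables should also stay bounded.

Amari, Chen, and Cichocki (2000) observed that fixing entries of the separating matrix $W$ destroys the first property, and that fixing the output powers destroys the second. They obtained both by requiring $dWW^{-1}$ to have zero diagonal. They proved that this constraint is nonholonomic, and they gave conditions for local stability under a fixed mixture.

Later work proposed a norm-preserving variant (Georgiev, Cichocki, & Amari, 2001), fixed the scales by reference to the sensors (Murata, Ikeda, & Ziehe, 2001; Matsuoka & Nakashima, 2001), treated an unknown number of sources (Ye, Zhu, & Zhang, 2004), and carried the constraint over to joint diagonalization (Afsari & Krishnaprasad, 2004). These studies concern particular algorithms. We know of no earlier lower bound on what is needed to have all three properties.

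This article gives such a bound and shows that it is exact. If an equivariant amplitude-blind algorithm is to follow all slow, nearly orthogonal mixtures without diverging, it must keep $n(n-1)/2$ real numbers that it never forgets (theorem 1). Within the class of smooth, locally stable averaged equations, no change of activation functions, momentum, or running power estimates can replace them. For sources of negative kurtosis the bound is attained (theorem 2). We then show how the required memory grows with the range of the motion (theorem 3).

The lower bounds are worst-case statements: the path of mixing matrices may depend on the algorithm. We do not study sampling fluctuations or sensor noise.

## 2 Review of Equivariant Learning Algorithms

Let $n\ge2$. The source vector $s$ has a fixed distribution with independent components of mean zero and variance one. The observations are $x=A(t)s$, where $A(t)\in GL(n)$, and the outputs are
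$$y=Wx=Cs,\qquad C=WA.$$
A change in the source amplitudes is represented by multiplying $A$ on the right by a diagonal matrix.

An equivariant algorithm multiplies $W$ on the left by a factor computed from the outputs. We also allow auxiliary variables $z$ in a finite-dimensional manifold $Z$. After averaging over $s$, the learning equations take the form
$$\dot W=-F(C,z)W,\qquad \dot z=g(C,z). \tag{2.1}$$
We assume that $F$ and $g$ are $C^\infty$ on an open state space $\mathcal S\subset GL(n)\times Z$. The state $u=(C,z)$ obeys
$$\dot u=f(u)+(CU,0),\qquad f=(-FC,\,g),\qquad U=A^{-1}\dot A. \tag{2.2}$$
Only the relative motion $U$ enters this equation, so we take $A(0)=I$. Paths $A(t)$ are continuous and piecewise smooth, and the operator norm $\|U\|$ is their *speed*.

The algorithm is **locally stable** if it has a nonempty closed submanifold $M\subset\mathcal S$ of equilibria with two properties:

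- At each point of $M$, the matrix $C=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is positive diagonal.
- At each point of $M$, the Jacobian $J$ of $f$ has $\dim\mathcal S-\dim M$ eigenvalues with negative real parts.

Its **memory** is
$$k=\dim M-n. \tag{2.3}$$
Thus $k$ counts the free parameters of an equilibrium other than the $n$ scales. A running average of the outputs, or a momentum variable, settles to a function of $\Lambda$ and contributes nothing to $k$. A rule that inspects $W$ itself can be put in the form 2.1 by keeping a copy of $W$ in $z$, and that copy does count.

The orthogonal algorithm of Amari et al. (2000), with cubic activation, has no auxiliary variables and uses $F=F^0$, where
$$f^0_{ii}=0,\qquad f^0_{ij}=E[y_i^3y_j]\quad(i\ne j). \tag{2.4}$$
We recall their stability result. Put $\mu_i=E[s_i^4]$ and $C=(I+X)\Lambda$. To first order, the pair $(x_{ij},x_{ji})$ evolves under the negative of
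$$\begin{pmatrix}3\lambda_i^2\lambda_j^2&\mu_i\lambda_i^4\\ \mu_j\lambda_j^4&3\lambda_i^2\lambda_j^2\end{pmatrix}. \tag{2.5}$$
Its trace is positive, and its determinant is $\lambda_i^4\lambda_j^4(9-\mu_i\mu_j)$. Hence, for sources of negative kurtosis ($\mu_i<3$), the algorithm is locally stable. Here $M$ consists of all positive diagonal matrices, and $k=0$.

An algorithm **diverges** along a path if its trajectory lies in no compact subset of $\mathcal S$. Its *crosstalk* is $\max_{i\ne j}|c_{ij}/c_{ii}|$.

Let $K\subset GL(n)$ be compact and connected, with $I\in K$. The algorithm **withstands** $K$ if there are an initial state in $M$ and an $\varepsilon>0$ such that it diverges along no path satisfying
$$\operatorname{dist}(A(t),K)<\varepsilon,\qquad \|U(t)\|\le\varepsilon\qquad(t\ge0). \tag{2.6}$$
The designer may choose both the initial equilibrium and the speed limit.

## 3 Derivation of the Tracking Equation

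Fix a locally stable algorithm. At $\xi\in M$, the tangent space of $\mathcal S$ is the direct sum of $T_\xi M=\ker J$ and the range $N_\xi$ of $J$. The projection onto the first summand is $\Pi_\xi=\lim_{t\to\infty}e^{tJ}$. Slow motion is described by the *tracking equation*
$$\dot\xi=G(\xi,U),\qquad G(\xi,U)=\Pi_\xi(\Lambda U,0). \tag{3.1}$$
This is the standard reduction of singular perturbation theory (Fenichel, 1979). We derive the estimates that we need.

Choose a tubular neighborhood of $M$ whose fibers are tangent to $N_\xi$, and write its points as $(\xi,v)$, with $v\in N_\xi$. Using any Riemannian metric, put $|v|^2=\int_0^\infty\|e^{tJ}v\|^2dt$.

**Lemma 1.** *For every compact $B\subset M$ there are $\alpha,\beta,r>0$ with the following property. If $|v(0)|\le r$ and the speed is at most $\nu\le r$, then*
$$|v(t)|\le e^{-\alpha t}|v(0)|+\beta\nu \tag{3.2}$$
*as long as $\xi(t)$ stays in $B$. Moreover:*

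*(a) Let $\xi^*(\tau)$, $0\le\tau\le\tau_1$, solve equation 3.1 for a path $A(\tau)$. Under the path $A(\nu t)$, the distance from $u(t)$ to $\xi^*(\nu t)$ tends to zero uniformly on $[0,\tau_1/\nu]$ as $\nu\to0$ and $u(0)\to\xi^*(0)$.*

*(b) If $A$ is at rest, a trajectory starting sufficiently near a point of $M$ stays in any prescribed neighborhood of that point and converges to a point of $M$.*

**Proof.** The field $f$ vanishes on $M$, and $N_\xi$ is invariant under $J$. Taylor expansion therefore gives, uniformly over $B$ and for some $\alpha>0$,
$$\dot\xi=G(\xi,U)+O(|v|^2+\nu|v|),\qquad
\frac{d}{dt}|v|^2\le-4\alpha|v|^2+O(|v|^3+\nu|v|).$$
For small $|v|$, the second relation implies $d|v|/dt\le-\alpha|v|+O(\nu)$, which gives equation 3.2.

The error in the first relation then has integral $O(|v(0)|^2+\nu)$ over $[0,\tau_1/\nu]$. The Lipschitz constant of $G(\cdot,U)$ is $O(\nu)$. Gronwall's inequality, applied in a compact neighborhood of the curve $\xi^*$, proves (a).

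When $U=0$, $v$ decays exponentially and the path of $\xi$ has length $O(|v(0)|^2)$. This proves (b). ∎

We call the algorithm **amplitude-blind** if, for every $\xi\in M$ and every diagonal $\Delta$,
$$\text{the } C\text{-component of }G(\xi,\Delta)\text{ equals }\Lambda\Delta. \tag{3.3}$$
This says that $W=\Lambda A^{-1}$ does not move under the tracking equation when only the amplitudes change.

Condition 3.3 holds whenever $(\Lambda\Delta,0)$ is tangent to $M$, as for the orthogonal algorithm. It also holds whenever $F(\Lambda,z)=0$ for all diagonal $\Lambda$ and all $z$. In that case, $J$ maps vectors with diagonal $C$-component to vectors with zero $C$-component, so $e^{tJ}$ preserves this component.

We denote by $k^*(K)$ the least memory of a locally stable amplitude-blind algorithm that withstands $K$, for the given sources.

Let $\Omega\subset GL(n)$ be open and connected, with $I\in\Omega$. Equation 3.1 defines vector fields
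$$Y_U(A,\xi)=(AU,\,G(\xi,U)) \tag{3.4}$$
on $\Omega\times M$, one for each constant matrix $U$. An *orbit* is the set reachable from one point by following finitely many of these fields within $\Omega\times M$. It is *bounded* if its projection to $M$ has compact closure.

**Lemma 2.** *Suppose that no orbit is bounded. For every $u(0)\in M$ and $\varepsilon>0$, there is a path in $\Omega$ of speed at most $\varepsilon$ along which the algorithm diverges while its crosstalk stays below $\varepsilon$.*

**Proof.** Choose compact sets $B_1\subset B_2\subset\cdots$ such that every compact subset of $\mathcal S$ lies in one of them. We construct the path in stages. Stage $j$ begins at a matrix $A_j$ and a state that would converge to some $\xi_j\in M$, with crosstalk below $\varepsilon$, if $A$ remained at rest. This holds initially.

Since $M\cap B_j$ is compact, the orbit of $(A_j,\xi_j)$ contains a point $(A_{j+1},\xi_j')$ with $\xi_j'\notin B_j$. Wait at least one unit of time, until the state is sufficiently near $\xi_j$. Then follow the path leading to this point sufficiently slowly.

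By lemma 1(a), the crosstalk stays below $\varepsilon$, and the state ends as near $\xi_j'$ as desired. In particular, it ends outside $B_j$. Lemma 1(b) allows the next stage to begin. ∎

Suppose that $\Omega$ has compact closure in $GL(n)$, and that the equilibria over each compact set of positive scales form a compact set. The scales of $\xi_j'$ then leave every compact set, so the construction makes $\|W\|+\|W^{-1}\|$ itself unbounded.

**Example.** For the orthogonal algorithm 2.4 and sources of negative kurtosis, $N_\xi$ consists of the matrices with zero diagonal. The tracking equation is therefore
$$d\log\lambda_i=(A^{-1}dA)_{ii}.$$
Let $A=I+a\,e_1e_2^T+b\,e_2e_1^T$. Then
$$d\log\lambda_1=-\frac{a\,db}{1-ab},\qquad d\log\lambda_2=-\frac{b\,da}{1-ab}.$$
Take $(a,b)$ counterclockwise around the square $[0,\delta]^2$. Each side is a rank-one change of $A$, and hence a reparametrized arc $Ae^{tU}$. One circuit multiplies $\lambda_1$ by $1-\delta^2$ and divides $\lambda_2$ by the same number.

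Every orbit passes over $I$, so none is bounded, however small $\Omega$ is. By lemma 2, the orthogonal algorithm does not withstand even $K=\{I\}$.

**Remark 1.** The drift in this example is a geometric phase. Such phases are known in dissipative systems (Kepler & Kagan, 1991; Landsberg, 1992). In robotics, Shamir and Yomdin (1988) characterized exact repeatability by an integrability condition. Our requirement is only boundedness, so the lower bound must also cover algorithms whose tracking equations are not integrable.

## 4 Nonholonomicity and Memory

The next lemma extracts a Lie algebra from any algorithm with a bounded orbit. Its elements are the changes of the mixture that can be produced without leaving a trace in the state.

**Lemma 3.** *Let the algorithm be locally stable and amplitude-blind, with memory $k$. If some orbit in $\Omega\times M$ is bounded, there is a Lie subalgebra $\mathfrak h\subset gl(n,\mathbb R)$ of codimension at most $n+k$ such that*
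$$A^{-1}XA\text{ is not diagonal whenever }A\in\Omega\text{ and }0\ne X\in\mathfrak h. \tag{4.1}$$

**Proof.** We use the orbit theorem (Sussmann, 1973). Every orbit of a family of smooth vector fields is an immersed submanifold. Its tangent space $\mathcal T(w)$ at a point $w$ is spanned by the images of the fields under finite compositions of their local flows.

In particular, $\mathcal T(w)$ has a basis that extends to smooth fields near $w$, tangent to all orbits. Hence $\dim\mathcal T$ is lower semicontinuous, and $\mathcal T$ is continuous on any set where its dimension is constant.

The closure of an orbit in $\Omega\times M$ is a union of orbits, by continuity of the flows. In the closure of a bounded orbit, choose an orbit $O$ of least dimension. It is bounded. Minimality and lower semicontinuity show that $\dim\mathcal T$ is constant on $\overline O$, so $\mathcal T$ is continuous there.

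Any two points of $\Omega$ are joined within $\Omega$ by finitely many arcs $Ae^{tU}$. Their lifts starting in $O$ exist to the end, because $\xi$ stays in a compact set. Thus $O$ projects onto $\Omega$.

For a matrix $X$, define the field $R_X(A,\xi)=(XA,0)$. A composition of flows of the fields 3.4 has the form $(A,\xi)\mapsto(A\Theta,\psi(\xi))$, with $\Theta$ constant, so it preserves $R_X$. Therefore
$$\mathfrak h=\{X: R_X(w)\in\mathcal T(w)\}$$
is the same for all $w\in O$. It is isomorphic to the kernel of the projection $\mathcal T(w)\to T_\xi M$. Since $\dim\mathcal T(w)\ge n^2$, we have $\dim\mathfrak h\ge n^2-n-k$.

Fields tangent to $O$ are closed under brackets, and $[R_X,R_{X'}]=-R_{[X,X']}$. Hence $\mathfrak h$ is a Lie algebra. By continuity, $R_X(w)\in\mathcal T(w)$ for all $X\in\mathfrak h$ and all $w\in\overline O$.

Suppose now that $X\in\mathfrak h$, $A\in\Omega$, and
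$$A^{-1}XA=\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n).$$
The part of $\overline O$ over $A$ is compact and nonempty. Let $w=(A,\xi)$ maximize $\phi=\sum_i\delta_i\log\lambda_i$ on it. Since $XA=A\Delta$,
$$(0,G(\xi,\Delta))=Y_\Delta(w)-R_X(w)\in\mathcal T(w).$$

The orbit of $w$ lies in $\overline O$ and projects submersively to $\Omega$. Its part over $A$ is therefore a manifold to which this vector is tangent. As $w$ is a maximum, the derivative of $\phi$ along the vector is zero. By equation 3.3, that derivative equals $\sum_i\delta_i^2$. Hence $X=0$. ∎

**Theorem 1.** *Let an algorithm of the form 2.1 be locally stable and amplitude-blind, with memory $k<n(n-1)/2$. For every initial state in $M$ and every $\varepsilon>0$, there is a path of speed at most $\varepsilon$, staying within distance $\varepsilon$ of $SO(n)$, along which the algorithm diverges. The path can be chosen so that the crosstalk stays below $\varepsilon$.*

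**Proof.** We may assume $\varepsilon<1$. Let $\Omega$ be the $\varepsilon$-neighborhood of $SO(n)$. If an orbit were bounded, lemma 3 would give an algebra $\mathfrak h$ of dimension greater than $n(n-1)/2$.

The symmetric matrices have codimension $n(n-1)/2$, so $\mathfrak h$ would contain a nonzero symmetric matrix. Some rotation diagonalizes this matrix, contrary to condition 4.1. Thus no orbit is bounded, and lemma 2 applies. ∎

**Remark 2.** The last step is an infinitesimal relative of the Calabi–Markus obstruction to proper group actions (Calabi & Markus, 1962; Kobayashi, 1989).

## 5 Holonomic Algorithms and Their Stability

Fix $1\le p\le n$. Let $\mathcal Q_p$ be the set of positive semidefinite $n\times n$ matrices of rank $p$ with unit diagonal. The positive semidefinite matrices of rank $p$ form a manifold of dimension $np-p(p-1)/2$. Diagonal rescaling shows that the $n$ conditions on the diagonal are independent. Hence $\mathcal Q_p$ is a manifold of dimension
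$$k_p=\tfrac12(p-1)(2n-p). \tag{5.1}$$

Take $z=Q\in\mathcal Q_p$. With $F^0$ as in equation 2.4, and with $\operatorname{diag}$ denoting the diagonal part, define
$$F=F^0-\operatorname{diag}(QF^0),\qquad \dot W=-FW,\qquad \dot Q=QF+F^TQ. \tag{5.2}$$
The last equation is an infinitesimal congruence, and $(QF)_{ii}=0$, so $Q$ stays in $\mathcal Q_p$. The equations are linear in $F^0$ and are thus the average of an on-line rule.

In terms of $dX=dWW^{-1}$, the constraint is $(Q\,dX)_{ii}=0$. Freezing $Q$ at $I$ would give the orthogonal algorithm. Updating $Q$ makes the constraint holonomic, because
$$\frac{d}{dt}\,W^TQW=0. \tag{5.3}$$

**Theorem 2.** *For sources of negative kurtosis, algorithm 5.2 is locally stable and amplitude-blind, with memory $k_p$. Started at $(I,Q_0)$, it withstands every $K$ such that $Q_0a_i\ne0$ for all columns $a_i$ of all $A\in K$.*

**Proof.** Take $\mathcal S=GL(n)\times\mathcal Q_p$, and let $M$ consist of all $(\Lambda,Q)$ with $\Lambda$ positive diagonal. These points are equilibria. The off-diagonal entries of $F$ equal those of $F^0$. Hence the map induced by $J$ on $T_\xi\mathcal S/T_\xi M$ consists of the negatives of the blocks 2.5. This proves local stability. Since $(\Lambda\Delta,0)$ is tangent to $M$, condition 3.3 holds.

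Put $\Gamma(C,Q)=C^TQC$. This map is injective on $M$, since the diagonal entries of $\Lambda Q\Lambda$ are $\lambda_i^2$. Equation 5.3 gives
$$\Gamma(u(t))=A(t)^TQ_0A(t). \tag{5.4}$$

Choose a compact neighborhood $K'\subset GL(n)$ of $K$ on which every $Q_0a_i$ is nonzero. For $A\in K'$, the matrix $A^TQ_0A$ equals $\Gamma(\xi_A)$ for the point $\xi_A\in M$ given by
$$\lambda_i=(a_i^TQ_0a_i)^{1/2},\qquad Q=\Lambda^{-1}A^TQ_0A\Lambda^{-1}. \tag{5.5}$$
These points form a compact set $B_0$. Let $B$ be a compact neighborhood of $B_0$ in $M$. The compact sets $\Gamma(B_0)$ and $\Gamma(\partial B)$ are disjoint.

Consider a path in $K'$ of speed at most $\nu$. While $\xi(t)\in B$, equation 3.2 gives $|v(t)|\le\beta\nu$. By equation 5.4, $\Gamma(\xi(t))$ is then within $O(\nu)$ of $\Gamma(B_0)$. For small $\nu$, it follows that $\xi(t)$ never reaches $\partial B$. The trajectory therefore stays in a compact set. ∎

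For $p=n$, the condition on $Q_0$ always holds. Combining the two theorems gives the exact threshold.

**Corollary.** *For sources of negative kurtosis and every compact connected $K\subset GL(n)$ containing $SO(n)$,*
$$k^*(K)=n(n-1)/2.$$

**Remark 3.** The normalizations behind algorithm 5.2 are familiar. For $p=n$, the columns of $W^{-1}$ have unit length in a fixed inner product, as in the convention of Comon (1994). For $p=1$ and $Q=\mathbf 1\mathbf 1^T$, the columns of $F$ sum to zero and $\mathbf 1^TW$ is constant. The outputs then add up to a fixed combination of the sensors, as in projection back (Murata et al., 2001). This is a rigid constraint with an equivariant, memoryless implementation. What is new here is the optimality of these two cases, given by the corollary and by theorem 3(a) below.

## 6 Memory and Range of Motion

For $0<\theta<\pi/2$, consider the rotations through angles at most $\theta$,
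$$K_\theta=\{e^S: S^T=-S,\ \|S\|\le\theta\}.$$
Finding a symmetric element of $\mathfrak h$ is no longer enough, since its eigenvectors may be far from the coordinate axes. We need the structure of large Lie algebras.

For a subspace $L\subset\mathbb R^n$, let $sl(L)$ consist of the traceless matrices that map $L$ into itself and vanish on $L^\perp$.

**Lemma 4.** *Let $2\le q\le n-2$. If a Lie subalgebra $\mathfrak h\subset gl(n,\mathbb R)$ contains no $sl(L)$ with $\dim L>n-q$, then its codimension $\gamma$ satisfies*
$$\gamma\ge q\max\{n-q,\ n/2\}.$$

**Proof.** Let $\mathfrak g$ be the complexification of $\mathfrak h$, and let $\mathfrak s$ be the complexification of a Levi subalgebra of $\mathfrak h$. Take a composition series of the $\mathfrak g$-module $\mathbb C^n$. By complete reducibility for $\mathfrak s$, it splits into blocks $V_a$, of dimensions $m_a$, so that $\mathfrak g$ is block upper triangular and $\mathfrak s$ is block diagonal.

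The radical of $\mathfrak g$ acts by scalars on each irreducible quotient. Hence each $V_a$ is irreducible under $\mathfrak s$, and the block diagonal part of an element of $\mathfrak g$ belongs to $\mathfrak s$ up to block scalars. In each block, choose a basis of weight vectors for a Cartan subalgebra of $\mathfrak s$. Write $E_{ij}$ for the matrix units in these bases.

Call a block *full* if $m_a\ge3$ and $\mathfrak s$ contains $sl(V_a)$, acting as zero on the other blocks. Let $V_0$ be the sum of the remaining blocks, and put $m_0=\dim V_0$. Then $\mathfrak s$ is the direct sum of the full algebras $sl(V_a)$ and an ideal $\mathfrak s_0$ supported on $V_0$.

*Step 1: the compression of $\mathfrak g$ to $V_0$ has dimension at most $m_0^2/2+m_0$.*

Suppose a root vector of $\mathfrak s$ has rank one. Its $sl_2$-triple acts on $\mathbb C^n$ as the two-dimensional representation plus a trivial one. The coroot is diagonal, so it equals some $E_{ii}-E_{jj}$. The root vector is then a multiple of $E_{ij}$, and $E_{ji}\in\mathfrak s$ as well. Consequently, "$i=j$ or $E_{ij}\in\mathfrak s$" is an equivalence relation on the indices.

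Let a class with at least three elements span $V$, so that $sl(V)\subset\mathfrak s$. Suppose that the other basis vectors of its block span $V'\ne0$. By irreducibility, some element of $\mathfrak s$ has a nonzero component in $\operatorname{Hom}(V,V')$. Taking isotypic components under $sl(V)$ gives
$$\mathfrak s\cap\operatorname{Hom}(V,V')=\operatorname{Hom}(V,V'')$$
for a nonzero subspace $V''$ invariant under the Cartan subalgebra. This intersection contains a root vector of rank one, which would enlarge the class. Thus every class with at least three elements spans a full block.

It follows that at most $m_0$ root vectors of $\mathfrak s_0$ have a single nonzero entry. Let $\Sigma$ be the sum of the squared dimensions of the blocks in $V_0$. Distinct root vectors occupy disjoint subsets of the $\Sigma-m_0$ off-diagonal positions inside these blocks, so there are at most $\Sigma/2$ roots. The diagonal contributes at most $m_0$ further dimensions. The part above the blocks contributes at most $(m_0^2-\Sigma)/2$. Adding proves step 1.

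*Step 2: a dimension count.* From now on, $a$ labels a full block, and $b$ labels a full block or $V_0$. Under $\bigoplus_a sl(V_a)$, the isotypic components of $gl(n,\mathbb C)$ are:

- the algebras $sl(V_a)$;
- the spaces $\operatorname{Hom}(V_a,V_b)$ and $\operatorname{Hom}(V_b,V_a)$, for $b\ne a$;
- the sum of $gl(V_0)$ and the scalars on the full blocks.

The algebra $\mathfrak g$ is the direct sum of its intersections with these components.

Let $g_{ab}$ be the total dimension of its intersections with $\operatorname{Hom}(V_a,V_b)$ and $\operatorname{Hom}(V_b,V_a)$. Triangularity gives $g_{ab}\le m_am_b$. Let $V_a^*$ be the space of row vectors vanishing on the other blocks, and define
$$\mathcal C_a=\operatorname{span}(\mathfrak gV_a),\qquad \mathcal R_a=\operatorname{span}(V_a^*\mathfrak g),\qquad d_a=\dim\mathcal C_a+\dim\mathcal R_a-n.$$
An $sl(V_a)$-submodule of $\operatorname{Hom}(V_a,V_b)$ consists of all maps into some subspace of $V_b$, and the dual statement also holds. Therefore
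$$\sum_{b\ne a}g_{ab}=m_a(n+d_a-2m_a). \tag{6.1}$$
In particular, $d_a\le m_a$. Counting the dimensions missing from the rows and columns of block $a$ gives
$$\gamma\ge m_a(n-d_a). \tag{6.2}$$
Step 1 and equation 6.1 also give
$$2\dim\mathfrak g\le\sum_a\Big(2m_a^2+\sum_{b\ne a}g_{ab}\Big)+m_0^2+2m_0+\sum_a g_{a0}
\le n^2+\sum_am_ad_a+2m_0. \tag{6.3}$$

*Step 3: $d_a\le n-q$.* We may assume $d_a>0$. Complex conjugation preserves $\mathfrak g$ and $\mathfrak s$. The block $V_a$ is the only irreducible $\mathfrak s$-submodule on which the ideal $sl(V_a)$ acts nontrivially. Hence the conjugate ideal is $sl(V_b)$ for a full block with $m_b=m_a$.

Suppose $b\ne a$. Conjugation exchanges the irreducible components $\operatorname{Hom}(V_a,V_b)$ and $\operatorname{Hom}(V_b,V_a)$. By triangularity they cannot both lie in $\mathfrak g$, so $g_{ab}=0$. Equation 6.1 then gives $d_a\le m_a-m_b=0$, a contradiction. Thus $sl(V_a)$ is invariant under conjugation, and so are $V_a$, $V_a^*$, $\mathcal C_a$, and $\mathcal R_a$.

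Write $\mathcal C_a=V_a\oplus H$ and $\mathcal R_a=V_a^*\oplus H'$, with $H$ and $H'$ supported on the other blocks. The algebra $\mathfrak g$ contains $sl(V_a)$, $H\otimes V_a^*$, and $V_a\otimes H'$. For $h\in H$, $h'\in H'$, $e\in V_a$, and $e'\in V_a^*$ with $e'e=1$, it also contains
$$[he',eh']=hh'-(h'h)\,ee'.$$
It therefore contains every traceless element of $\mathcal C_a\otimes\mathcal R_a$.

The subspace $L=\{x\in\mathbb R^n:x\in\mathcal C_a,\ x^T\in\mathcal R_a\}$ has dimension at least $d_a$, and $sl(L)\subset\mathfrak h$. The hypothesis now proves step 3.

*Step 4: the bound.* Put $d=n-q\ge2$. Equation 6.3 gives $2\dim\mathfrak g\le n^2+nd$, so $\gamma\ge qn/2$.

It remains to prove $\gamma\ge qd$ when $d>n/2$. Let $m$ be the largest dimension of a full block, or zero if there is none. If $m\ge d$, equation 6.2 suffices. Otherwise, use equation 6.3 in the form
$$2\gamma\ge n^2-\sum_am_a^2-2m_0.$$
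If $m\le n/2$, the subtracted terms total at most $n^2/2$, since $n\ge4$. Then $\gamma\ge n^2/4\ge qd$. If $n/2<m<d$, they total at most $m^2+(n-m)^2$. Then $\gamma\ge m(n-m)\ge qd$. ∎

**Theorem 3.** *Let the sources have negative kurtosis, let $0<\theta<\pi/2$, and put $\sigma=\sin^2\theta$.*

*(a) $k^*(K_\theta)=0$ if and only if $\sigma<1/n$.*

*(b) For $p=\lfloor n\sigma\rfloor+1$, we have $k^*(K_\theta)\le(p-1)(2n-p)/2$.*

*(c) For every integer $q\ge2$ with $q+\sqrt q\le(n-1)\sigma$,*
$$k^*(K_\theta)\ge q\max\{n-q,\ n/2\}-n.$$

*The lower bounds hold for arbitrary source distributions.*

**Proof.** We begin with (b). There is an orthogonal projector $P$ of rank $p$ with all diagonal entries equal to $p/n$ (Horn, 1954). Put $Q_0=(n/p)P$. Each $e_i$ makes an angle at least $\arcsin\sqrt{p/n}>\theta$ with every nonzero vector of $\ker P$. A rotation in $K_\theta$ moves $e_i$ through an angle at most $\theta$, so $Q_0a_i\ne0$. Theorem 2 proves (b), and the case $p=1$ proves sufficiency in (a).

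For the lower bounds, suppose that an algorithm of memory $k$ withstands $K_\theta$. Apply lemmas 2 and 3 to a small neighborhood of $K_\theta$. They give an algebra $\mathfrak h$ of codimension at most $n+k$ satisfying condition 4.1.

If $k=0$, condition 4.1 at $A=I$ shows that $\mathfrak h$ has codimension exactly $n$ and does not contain $I$. Hence $(\mathfrak h+\mathbb RI)\cap sl(n,\mathbb R)$ has codimension $n-1$ in $sl(n,\mathbb R)$. A subalgebra of $sl(n,\mathbb C)$ of codimension $n-1$ is the stabilizer of a unique line or hyperplane, by the classification of maximal subalgebras (Dynkin, 1952). For the complexification of a real subalgebra, uniqueness makes this line or hyperplane real.

Let the unit vector $\omega$ span the line or be normal to the hyperplane. Some coordinate satisfies $\omega_i^2\le1/n$. If $\sigma\ge1/n$, a plane rotation $A\in K_\theta$ carries $e_i$ to a vector $a_i\perp\omega$. The matrix $a_ia_i^T$ preserves both $\mathbb R\omega$ and $\omega^\perp$. Thus $a_ia_i^T-cI\in\mathfrak h$ for some $c$. This nonzero matrix is diagonalized by $A$, contrary to condition 4.1. This proves (a).

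For (c), the assumption on $q$ implies $q\le n-2$. Suppose that $sl(L)\subset\mathfrak h$ with $\dim L>n-q$. Let $P=[p_{ij}]$ now be the orthogonal projector onto $L^\perp$, and choose $i$ with $p_{ii}$ least. Since $p_{ii}\le q/n$ and $\sum_jp_{ij}^2=p_{ii}$,
$$\sum_{j\ne i}\big(p_{jj}+|p_{ij}|\big)\le q+\sqrt{(n-1)p_{ii}}\le q+\sqrt q.$$
Some $j\ne i$ therefore satisfies $p_{jj}+|p_{ij}|\le\sigma$. As $p_{ii}\le p_{jj}$, both eigenvalues of the principal submatrix on $\{i,j\}$ are at most $\sigma$.

Hence the two principal angles between $\operatorname{span}(e_i,e_j)$ and $L$ are at most $\theta$. Rotating through these angles in the corresponding mutually orthogonal planes gives $A\in K_\theta$ with $a_i,a_j\in L$. Then $a_ia_i^T-a_ja_j^T\in\mathfrak h$ contradicts condition 4.1.

No such $L$ exists, so lemma 4 gives $n+k\ge q\max\{n-q,n/2\}$. ∎

The largest $q$ allowed in (c) is $(1-o(1))n\sigma$ as $n\sigma\to\infty$. Substitution gives the following.

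**Corollary.** *Under the assumptions of theorem 3, as $n\sigma\to\infty$,*
$$(1-o(1))\,\sigma\max\{1-\sigma,\tfrac12\}\ \le\ \frac{k^*(K_\theta)}{n^2}\ \le\ \sigma\Big(1-\frac\sigma2\Big).$$
*The ratio of the bounds is at most $3/2+o(1)$. If also $\theta\to0$, then $k^*(K_\theta)=(1+o(1))\,n^2\theta^2$.*

## 7 Conclusion

We have examined how far the nonholonomic algorithm can be improved, among smooth and locally stable averaged equations, while remaining equivariant and amplitude-blind. For sources of negative kurtosis, the algorithm with cubic activation can be made to diverge by arbitrarily small, slow motions of the mixture. Changing only its diagonal terms lets it withstand rotations through any angle below $\arcsin(1/\sqrt n)$, and no memoryless algorithm in the class does better. Withstanding all rotations requires exactly $n(n-1)/2$ memory variables, as many as there are angles between the columns of the mixing matrix. The exact constant for a fixed intermediate angle remains open, as does the corresponding problem for stochastic learning with a fixed step size.

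## References

Afsari, B., & Krishnaprasad, P. S. (2004). Some gradient based joint diagonalization methods for ICA. In *Proc. ICA 2004*. Berlin: Springer.

Amari, S., Chen, T.-P., & Cichocki, A. (2000). Nonholonomic orthogonal learning algorithms for blind source separation. *Neural Computation, 12*, 1463–1484.

Calabi, E., & Markus, L. (1962). Relativistic space forms. *Annals of Mathematics, 75*, 63–76.

Cardoso, J.-F., & Laheld, B. (1996). Equivariant adaptive source separation. *IEEE Transactions on Signal Processing, 44*, 3017–3030.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing, 36*, 287–314.

Dynkin, E. B. (1952). Maximal subgroups of the classical groups. *Trudy Moskovskogo Matematicheskogo Obshchestva, 1*, 39–166.

Fenichel, N. (1979). Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations, 31*, 53–98.

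Georgiev, P., Cichocki, A., & Amari, S. (2001). On some extensions of the natural gradient algorithm. In *Proc. ICA 2001*.

Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics, 76*, 620–630.

Kepler, T. B., & Kagan, M. L. (1991). Geometric phase shifts under adiabatic parameter changes in classical dissipative systems. *Physical Review Letters, 66*, 847–849.

Kobayashi, T. (1989). Proper action on a homogeneous space of reductive type. *Mathematische Annalen, 285*, 249–263.

Landsberg, A. S. (1992). Geometrical phases and symmetries in dissipative systems. *Physical Review Letters, 69*, 865–868.

Matsuoka, K., & Nakashima, S. (2001). Minimal distortion principle for blind source separation. In *Proc. ICA 2001*.

Murata, N., Ikeda, S., & Ziehe, A. (2001). An approach to blind source separation based on temporal structure of speech signals. *Neurocomputing, 41*, 1–24.

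Shamir, T., & Yomdin, Y. (1988). Repeatability of redundant manipulators: Mathematical solution of the problem. *IEEE Transactions on Automatic Control, 33*, 1004–1009.

Sussmann, H. J. (1973). Orbits of families of vector fields and integrability of distributions. *Transactions of the American Mathematical Society, 180*, 171–188.

Ye, J.-M., Zhu, X.-L., & Zhang, X.-D. (2004). Adaptive blind separation with an unknown number of sources. *Neural Computation, 16*, 1641–1660.
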